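# A MINIMAX PROOF OF THE OPTIMAL SAMPLE ALLOCATION FOR NORMAL RANKING AND SELECTION UNDER UNKNOWN VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider ranking and selection with independent normal samples of unknown variances, independent Normal-Gamma priors and a unique best alternative. Du, Gao, and Ryzhov found the exponential rate at which the posterior probability of false selection decays under positive sampling proportions. They showed that a unique allocation maximizes this rate and satisfies two balance conditions. The rate is defined through a nonconvex problem whose minimizers can jump, and their argument tracks these minimizers as the allocation varies. We give a short, complete proof that avoids this analysis. The minimax theorem supplies one finite mixture of false rankings that is a worst case for every optimal allocation. Uniqueness and both balance conditions then follow from the equality case of one chain of inequalities. The rate itself follows from the Student's t form of the posterior and Laplace's method.

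## 1 INTRODUCTION

Ranking and selection (R&S) asks which of finitely many simulated alternatives has the largest mean. The means are observed only through noisy samples, so the reliability of the answer depends on how the samples are divided among the alternatives. Hong et al. (2021) survey the field, which is closely related to best arm identification in machine learning.

We work in the fixed-budget Bayesian setting, where a selection is judged by its posterior probability of false selection (PFS). The optimal computing budget allocation (OCBA) approach chooses sampling proportions that make the error probability decay as fast as possible (Chen et al. 2000; Glynn and Juneja 2004). In one-parameter models, such as normal samples with known variances, the decay exponent is a minimum of smooth pairwise rates. Its maximizer is described by balance equations (Garivier and Kaufmann 2016; Russo 2020).

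Ryzhov (2016) found that the limiting sampling ratios of the expected improvement (EI) method change when the variances are unknown, and asked whether the optimal allocation changes with them. Du et al. (2025a) answered this question. Their Theorem 1 gives the exponent, and their Theorem 2 optimizes it when the proportion of the best alternative is fixed. Their main result, Theorem 3, states that the unrestricted optimum is unique and satisfies two balance conditions.

The obstacle is that each pairwise rate is now the value of a nonconvex problem and need not be differentiable. Du et al. (2025a) therefore study the smallest and largest minimizers as functions of the sampling ratio. They solve the restricted problem, locate the proportion at which two discontinuous sums cross one, and compare it with every other proportion. The existence and uniqueness of that crossing point are stated there without proof.

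Three other papers treat this problem. Jourdan et al. (2023) obtain the same max-min problem in the fixed-confidence setting. Shi et al. (2026) allow general nuisance parameters in a bounded set and express optimality through subgradients, without relying on uniqueness. Du et al. (2025b) extend the exponent, uniqueness and optimality conditions to a class of multi-parameter exponential families. They also bound the pairwise error probabilities separately and pass through the restricted problem. Their proofs are in an electronic companion that we have not examined, so our comparison with that paper rests on its main text.

This paper proves Theorems 1–3 of Du et al. (2025a) under the same assumptions: independent normal samples, independent Normal-Gamma priors, a unique best alternative and positive sampling proportions. We also prove that the balance conditions are sufficient and that the crossing point exists and is unique. The contribution is the proof, which is simpler in two respects.

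First, we never differentiate a rate function or examine how a minimizer moves. The minimax theorem gives a finite mixture of false rankings, chosen before any optimal allocation is specified. Every point of this mixture is a minimizer for every optimal allocation, and a minimizer determines the sampling ratio. This proves uniqueness. The coordinates of the same mixture give the balance conditions, so the restricted problem is not needed for the main theorem.

Second, we integrate out the variances before taking limits. The posterior of the means can then be compared with its limiting form on the whole space. This replaces the reduction to pairwise probabilities and the four-dimensional constrained likelihood problems.

The tools are classical. Viewing allocation as a game against a mixture of alternative hypotheses goes back to Chernoff (1959). The closest use that we know is Qin and Russo (2024), who identify the unique equilibrium of this game for one-parameter families, where KKT conditions apply. Liu et al. (2025) use mixtures over competitors when the pairwise rates are smooth in the interior of the simplex. Our chain of inequalities is the usual complementary slackness argument for zero-sum games. What we add is that mixing over the minimizers as well as the competitors yields the whole nonsmooth theorem directly. Laplace-type estimates of the posterior appear in Russo (2020) and Du et al. (2025a).

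Section 2 sets up the problem. Section 3 derives the convergence rate, and Section 4, which is independent of Section 3, derives the optimal allocation. Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge 2$ alternatives. The samples $Y_{a1},Y_{a2},\ldots$ of alternative $a$ are normal with mean $\mu_a$ and variance $\sigma_a^2>0$, and all samples are independent. The alternative $a^*$ with the largest mean is unique, while the other means may coincide. Out of a budget of $n$ samples, alternative $a$ receives $N_a$. An *allocation* is a vector $\vec p=(p_1,\ldots,p_k)$ of positive numbers that sum to one.

### 2.1 The Posterior under Unknown Variances

The priors are independent across alternatives. For alternative $a$, the precision $\lambda$ has a Gamma prior with shape $\alpha_a>0$ and rate $\beta_a>0$. Given $\lambda$, the mean $x$ has a normal prior with mean $m_a$ and precision $\kappa_a\lambda$, where $\kappa_a>0$. For $N_a\ge1$, define the quadratic

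$$
Q_{n,a}(x)\triangleq\frac{1}{N_a\sigma_a^2}\Big(2\beta_a+\kappa_a(x-m_a)^2+\sum_{t=1}^{N_a}(Y_{at}-x)^2\Big). \tag{1}
$$

By Bayes' rule, the posterior density of $(x,\lambda)$ is proportional to

$$
\lambda^{(N_a+2\alpha_a-1)/2}\exp\big(-\lambda N_a\sigma_a^2Q_{n,a}(x)/2\big).
$$

Integrating over $\lambda$ leaves a Student's t density proportional to $Q_{n,a}(x)^{-(N_a+2\alpha_a+1)/2}$. Its mean is $\hat\mu_{n,a}=(\kappa_am_a+\sum_tY_{at})/(\kappa_a+N_a)$. Hence the joint posterior $\mathbb P_n$ of the $k$ means has density proportional to $e^{-nI_n(\vec x)}$, where

$$
I_n(\vec x)\triangleq\sum_{a=1}^k\frac{\pi_{n,a}}{2}\log Q_{n,a}(x_a),\qquad \pi_{n,a}\triangleq\frac{N_a+2\alpha_a+1}{n}. \tag{2}
$$

We select an alternative $\hat a^*$ with the largest posterior mean. The Bayesian PFS is

$$
PFS_n\triangleq\mathbb P_n\Big(\bigcup_{a\ne\hat a^*}\{\vec x:x_{\hat a^*}\le x_a\}\Big). \tag{3}
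$$

### 2.2 The Allocation Problem

For every alternative $a$, including $a^*$, let

$$
\phi_a(x)\triangleq\frac12\log\big(1+(x-\mu_a)^2/\sigma_a^2\big). \tag{4}
$$

For $a\ne a^*$, the pairwise rate is

$$
\mathscr R_a(p_a,p_{a^*})\triangleq\min_{x\in\mathbb R}\big(p_a\phi_a(x)+p_{a^*}\phi_{a^*}(x)\big), \tag{5}
$$

and the overall rate is $\mathscr R(\vec p)\triangleq\min_{a\ne a^*}\mathscr R_a(p_a,p_{a^*})$. The allocation problem is

$$
\max_{\vec p}\ \mathscr R(\vec p)\quad s.t.\ \sum_{a=1}^kp_a=1,\quad p_a>0,\ a=1,\ldots,k. \tag{6}
$$

## 3 CONVERGENCE RATE OF THE BAYESIAN PFS

Throughout this section, $N_a/n\to p_a>0$ for every $a$. Let $I(\vec x)\triangleq\sum_{a=1}^kp_a\phi_a(x_a)\ge0$. We first compare $I_n$ with $I$.

**Lemma 1** Almost surely, for every $\varepsilon>0$ and all sufficiently large $n$,

$$
|I_n(\vec x)-I(\vec x)|\le\varepsilon\,(1+I(\vec x))\quad\text{for all }\vec x\in\mathbb R^k. \tag{7}
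$$

*Proof.* By the strong law of large numbers, the three coefficients of $Q_{n,a}$ converge almost surely to those of $Q_a(x)\triangleq1+(x-\mu_a)^2/\sigma_a^2$. Each of $1$, $|x|$ and $x^2$ is at most a constant multiple of $Q_a(x)$, so $Q_{n,a}/Q_a\to1$ uniformly on $\mathbb R$. Now write

$$
I_n(\vec x)-I(\vec x)=\sum_a(\pi_{n,a}-p_a)\phi_a(x_a)+\sum_a\frac{\pi_{n,a}}2\log\frac{Q_{n,a}(x_a)}{Q_a(x_a)}.
$$

The first sum is at most $I(\vec x)\max_a|\pi_{n,a}/p_a-1|$ in absolute value, and $\pi_{n,a}\to p_a$. The second sum tends to zero uniformly. ∎

Laplace's method now applies on the whole space.

**Lemma 2** Let $E\subset\mathbb R^k$ be the closure of a nonempty open set, and let $I_E\triangleq\inf_EI$. Almost surely,

$$
\lim_{n\to\infty}\frac1n\log\int_Ee^{-nI_n(\vec x)}\,d\vec x=-I_E.
$$

*Proof.* Fix $s_0>1/\min_ap_a$, so that $C\triangleq\int_{\mathbb R^k}e^{-s_0I}<\infty$. For $\delta>0$, continuity of $I$ gives a ball in $E$, of volume $V_\delta>0$, on which $I<I_E+\delta$. For $s\ge s_0$,

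$$
V_\delta\,e^{-s(I_E+\delta)}\le\int_Ee^{-sI}\le C\,e^{-(s-s_0)I_E}.
$$

Since $\delta$ is arbitrary, $s^{-1}\log\int_Ee^{-sI}\to-I_E$ as $s\to\infty$. For $0<\varepsilon<1$ and large $n$, (7) gives

$$
e^{-\varepsilon n}e^{-(1+\varepsilon)nI}\le e^{-nI_n}\le e^{\varepsilon n}e^{-(1-\varepsilon)nI}.
$$

Integrate over $E$, use the preceding limit with $s=(1\pm\varepsilon)n$, and then let $\varepsilon\to0$. ∎

**Theorem 1** In the model of Section 2, if $N_a/n\to p_a>0$ for every $a$, then almost surely

$$
-\lim_{n\to\infty}\frac1n\log PFS_n=\min_{a\ne a^*}\mathscr R_a(p_a,p_{a^*}).
$$

*Proof.* Almost surely $\hat\mu_{n,a}\to\mu_a$ for every $a$, so $\hat a^*=a^*$ for large $n$. Then

$$
PFS_n=\frac{\int_Ee^{-nI_n}}{\int_{\mathbb R^k}e^{-nI_n}},\qquad E=\bigcup_{a\ne a^*}H_a,\qquad H_a=\{\vec x:x_{a^*}\le x_a\}.
$$

Lemma 2 applies to both integrals. Since $\inf_{\mathbb R^k}I=0$, the required limit equals $\min_{a\ne a^*}\inf_{H_a}I$.

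Along the segment from a point of $H_a$ to $(\mu_1,\ldots,\mu_k)$, the function $I$ does not increase, and this segment meets the hyperplane $x_{a^*}=x_a$. It therefore suffices to minimize over that hyperplane. Setting the other coordinates equal to their true means gives $\inf_{H_a}I=\mathscr R_a(p_a,p_{a^*})$. ∎

## 4 THE OPTIMAL SAMPLE ALLOCATION UNDER UNKNOWN VARIANCES

We now solve (6). The proofs use only the following property of the functions (4):

$$
\phi_a\text{ is differentiable},\qquad\phi_a(\mu_a)=0,\qquad\operatorname{sign}\phi_a'(x)=\operatorname{sign}(x-\mu_a). \tag{8}
$$

For $a\ne a^*$ and $\mu_a<x<\mu_{a^*}$, let $\rho_a(x)\triangleq\phi_{a^*}(x)/\phi_a(x)$. On this interval the numerator is positive and decreasing, and the denominator is positive and increasing. Thus $\rho_a$ is decreasing.

An allocation may have several minimizers in (5). The next lemma shows that, in the other direction, a minimizer determines the sampling ratio.

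**Lemma 3** Let $a\ne a^*$ and $p_a,p_{a^*}>0$. The minimizers in (5) form a nonempty compact subset of $(\mu_a,\mu_{a^*})$, and each minimizer $x$ satisfies

$$
\frac{p_a}{p_{a^*}}=-\frac{\phi_{a^*}'(x)}{\phi_a'(x)}. \tag{9}
$$

*Proof.* By (8), the derivative of $p_a\phi_a+p_{a^*}\phi_{a^*}$ is negative for $x\le\mu_a$ and positive for $x\ge\mu_{a^*}$. The minimum is therefore attained, and only inside $(\mu_a,\mu_{a^*})$. The set of minimizers is closed by continuity, and (9) says that the derivative vanishes on it. ∎

For a given allocation, we write $x_a^1$ and $x_a^2$ for the smallest and largest minimizers.

Extend $\mathscr R$ by the same formula to the closed simplex $\Delta$. If $p_a=0$ or $p_{a^*}=0$, the minimum in (5) is zero and is attained at $\mu_{a^*}$ or $\mu_a$, respectively. Thus $\mathscr R$ is positive at allocations and zero on the rest of $\Delta$. Let $\vec e_1,\ldots,\vec e_k$ be the coordinate vectors, and define

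$$
\vec v_a(x)\triangleq\phi_a(x)\,\vec e_a+\phi_{a^*}(x)\,\vec e_{a^*},\qquad a\ne a^*,\quad x\in[\mu_a,\mu_{a^*}].
$$

This vector records the evidence that one sample of each alternative provides against a tie between $a$ and $a^*$ at level $x$. For $\vec q\in\Delta$, the rate $\mathscr R(\vec q)$ is the minimum of $\vec q\cdot\vec v_a(x)$ over all such pairs $(a,x)$.

We use two textbook facts (Rockafellar 1970, Theorem 17.2 and Corollary 37.3.2). The convex hull of a compact subset of $\mathbb R^k$ is compact. For nonempty compact convex sets $S,B\subset\mathbb R^k$, the minimax theorem states that

$$
\max_{\vec q\in S}\min_{\vec c\in B}\vec q\cdot\vec c=\min_{\vec c\in B}\max_{\vec q\in S}\vec q\cdot\vec c, \tag{10}
$$

where all extrema are attained.

**Lemma 4** Let $S\subset\Delta$ be compact and convex and contain an allocation. Then $\mathscr R$ attains a maximum $r>0$ on $S$, and every maximizer is an allocation. Moreover, there are finite, possibly empty, sets $X_a\subset[\mu_a,\mu_{a^*}]$ and positive weights $w_a(x)$ with total one, defining a mixture

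$$
\vec c=\sum_{a\ne a^*}\sum_{x\in X_a}w_a(x)\,\vec v_a(x), \tag{11}
$$

such that the following hold for *every* maximizer $\vec p$.

1. If $x\in X_a$, then $x$ is a minimizer in (5), and $\mathscr R_a(p_a,p_{a^*})=r$.
2. $\vec p\cdot\vec c=\max_{\vec q\in S}\vec q\cdot\vec c=r$.

*Proof.* Let $B$ be the convex hull of the compact set of all vectors $\vec v_a(x)$. Then $\mathscr R(\vec q)=\min_{\vec c\in B}\vec q\cdot\vec c$, so the left side of (10) is $r$. Since $S$ contains an allocation, $r>0$, and hence every maximizer is an allocation.

Let $\vec c$ attain the minimum on the right side of (10). As a point of a convex hull, it has the form (11). For any maximizer $\vec p$,

$$
r\le\sum_{a\ne a^*}\sum_{x\in X_a}w_a(x)\,\mathscr R_a(p_a,p_{a^*})\le\sum_{a\ne a^*}\sum_{x\in X_a}w_a(x)\,\vec p\cdot\vec v_a(x)=\vec p\cdot\vec c\le r. \tag{12}
$$

Equality holds throughout. The first two inequalities hold term by term with positive weights, which gives Property 1. Equality in the last one is Property 2. ∎

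Both allocation theorems follow by choosing $S$. We begin with a fixed proportion for the best alternative.

**Theorem 2** Let $0<\gamma<1$. Among the allocations with $p_{a^*}=\gamma$, exactly one maximizes $\mathscr R$. At this allocation, denoted by $\vec p^{\,\circ}(\gamma)$, all the pairwise rates $\mathscr R_a$, $a\ne a^*$, are equal.

*Proof.* Apply Lemma 4 with $S=\{\vec q\in\Delta:q_{a^*}=\gamma\}$, and let $\vec p$ be a maximizer. Since $\vec p$ is positive, Property 2 forces the coordinates $c_a$, $a\ne a^*$, to be equal. Some $X_a$ is nonempty, and $\phi_a>0$ on it by Property 1 and Lemma 3. The common value of the $c_a$ is therefore positive, so every $X_a$ is nonempty. Property 1 now equates the rates. Applying (9) to a point of $X_a$ determines $p_a/\gamma$, and $X_a$ does not depend on the maximizer. ∎

Taking $S$ to be the whole simplex gives the main theorem.

**Theorem 3** If the best alternative is unique and all variances are positive, then (6) has exactly one optimal solution $\vec p^{\,*}$. An allocation $\vec p$ equals $\vec p^{\,*}$ if and only if

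$$
\mathscr R_a(p_a,p_{a^*})=\mathscr R_{a'}(p_{a'},p_{a^*}),\quad\forall a,a'\ne a^*, \tag{13a}
$$

$$
\sum_{a\ne a^*}\rho_a(x_a^1)\ge1,\qquad\sum_{a\ne a^*}\rho_a(x_a^2)\le1, \tag{13b}
$$

where $x_a^1$ and $x_a^2$ are the smallest and largest minimizers in (5) at $\vec p$.

*Proof.* Apply Lemma 4 with $S=\Delta$, and let $\vec p$ be any maximizer. Since $\vec p$ is positive, Property 2 forces all $k$ coordinates of $\vec c$ to equal $r$:

$$
\sum_{x\in X_a}w_a(x)\phi_a(x)=r\quad(a\ne a^*),\qquad\sum_{a\ne a^*}\sum_{x\in X_a}w_a(x)\phi_{a^*}(x)=r. \tag{14}
$$

Because $r>0$, every $X_a$ is nonempty, and Property 1 gives (13a). Applying (9) to a point of $X_a$ determines $p_a/p_{a^*}$. The sets $X_a$ do not depend on the maximizer, so the maximizer is unique.

Next, divide the last equation in (14) by $r$ and use the other equations in the denominators:

$$
1=\sum_{a\ne a^*}\frac{\sum_{x\in X_a}w_a(x)\phi_a(x)\,\rho_a(x)}{\sum_{x\in X_a}w_a(x)\phi_a(x)}.
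$$

The term for $a$ is an average of the decreasing function $\rho_a$ over minimizers. It therefore lies between $\rho_a(x_a^2)$ and $\rho_a(x_a^1)$, which gives (13b).

Conversely, let an allocation $\vec p$ satisfy (13). By (13b), there is $\theta\in[0,1]$ with $\sum_{a\ne a^*}\big(\theta\rho_a(x_a^1)+(1-\theta)\rho_a(x_a^2)\big)=1$. Then

$$
\sum_{a\ne a^*}\Big(\frac{\theta}{\phi_a(x_a^1)}\,\vec v_a(x_a^1)+\frac{1-\theta}{\phi_a(x_a^2)}\,\vec v_a(x_a^2)\Big)=(1,\ldots,1).
$$

Let $W>0$ be the sum of the nonnegative coefficients on the left. Taking the inner product with any allocation $\vec q$ gives $W\mathscr R(\vec q)\le1$. For $\vec q=\vec p$ this is an equality, because every $\vec p\cdot\vec v_a(x_a^i)$ equals $\mathscr R(\vec p)$ by (13a). Hence $\vec p$ is optimal. ∎

The converse is a vector form of the comparison that Du et al. (2025a) make with their Lemma 5.

**Agreement with the original statement.** In the notation of Du et al. (2025a), the ratio $\mathscr U_a^i(\gamma)/\mathscr V_a^i(\gamma)$ is $\rho_a(x_a^i)$ evaluated at $\vec p^{\,\circ}(\gamma)$. The optimum of (6) also solves the restricted problem, so $\vec p^{\,*}=\vec p^{\,\circ}(p^*_{a^*})$. Thus (13) at $\vec p^{\,*}$ is exactly their condition (23). If $\vec p^{\,\circ}(\gamma)$ satisfies (13b), then Theorems 2 and 3 give $\gamma=p^*_{a^*}$. Their crossing condition (18) therefore has exactly one solution.

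**An example.** The instance plotted in Du et al. (2025a) shows why the mixture must range over minimizers. Let $k=2$, with means $0$ and $5$ and unit variances. Symmetry and uniqueness give $\vec p^{\,*}=(1/2,1/2)$. Since

$$
(1+x^2)(1+(5-x)^2)=25+(1-x(5-x))^2,
$$

the minimizers are $(5\pm\sqrt{21})/2$. They lie on opposite sides of $5/2$, where the ratio $\rho_a$ equals one. Both inequalities in (13b) are strict, and neither minimizer alone can satisfy (14).

**The connection with EI.** Let $\gamma\to1$ in Theorem 2, so that $p_a^\circ\to0$ for $a\ne a^*$. A minimizer $x$ satisfies $\gamma\phi_{a^*}(x)\le\mathscr R_a\le p_a^\circ\phi_a(\mu_{a^*})$, and hence $x\to\mu_{a^*}$. Also, $\phi_a(x)\le\mathscr R_a/p_a^\circ\le\phi_a(\mu_{a^*})$, so $\mathscr R_a/p_a^\circ\to\phi_a(\mu_{a^*})$. Since the rates are equal,

$$
\lim_{\gamma\to1}\frac{p_a^\circ(\gamma)}{p_{a'}^\circ(\gamma)}=\frac{\log(1+(\mu_{a'}-\mu_{a^*})^2/\sigma_{a'}^2)}{\log(1+(\mu_a-\mu_{a^*})^2/\sigma_a^2)},\qquad a,a'\ne a^*.
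$$

These are the EI ratios of Ryzhov (2016), so we recover the connection observed by Du et al. (2025a).

**Other sampling models.** The proofs of Theorems 2 and 3 apply to any functions $\phi_a$ that satisfy (8) on an open interval containing all the means. This includes $\phi_a(x)=(x-\mu_a)^2/(2\sigma_a^2)$, which is the known-variance case. It also includes the Kullback-Leibler profiles of Du et al. (2025b), for which their Lemma 3 verifies (8) under their assumptions. Our proof of Theorem 1 covers only the normal model of Section 2.

## 5 CONCLUSION

We have given complete proofs of the rate and allocation theorems of Du et al. (2025a) for normal samples with Normal-Gamma priors and a unique best alternative. The rate follows from one uniform comparison and Laplace's method. The allocation theorem follows from the first-order condition (9) and the equality case of (12).

The proof also explains the form of the balance conditions. At the optimum, the worst-case mixture makes a sample of every alternative equally informative. It must therefore involve every competitor, which equates the pairwise rates. When a competitor has several minimizers, the mixture may average over them, which turns the classical balance equation into a pair of inequalities.
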